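# The Optimal Rate of Approximate Steepest Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate steepest coordinate descent (ASCD) imitates steepest coordinate descent (SCD) with an oracle that predicts changes of the gradient to accuracy $\delta$. We determine how well any selection rule can do with such an oracle. For convex, coordinate-wise $L$-smooth functions in $n$ variables with $1$-norm level set radius $R$, and for steps of sufficient decrease, the optimal error after $T\ge n$ partial derivatives is

$$\Theta\left(R^2\left[\frac LT+\min\left\{\frac Ln,\ \frac{\delta n^2}{T^2},\ \frac{Ln^3}{T^3}\right\}\right]\right).$$

The lower bound holds for all randomized adaptive rules, and a new rule attains it with no logarithmic loss. In particular, $\delta=O(L/n)$ is necessary and sufficient to match the guarantee of SCD at all times. After $n^{3/2}$ partial derivatives no oracle is needed, while ASCD can still be a factor of order $n$ from optimal.

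## 1. Introduction

Coordinate descent (CD) methods are useful when one partial derivative is much cheaper than the gradient (Nesterov, 2012). Their speed depends on how the active coordinate is selected. SCD takes the largest gradient entry and can be up to $n$ times faster than uniform sampling (Nutini et al., 2015). Its error after $T$ steps is at most $2LR^2/T$ (Stich et al., 2017a, Thm. 2.1). However, finding the largest entry takes $n$ partial derivatives, unless the data admit a fast search structure (Karimireddy et al., 2019).

Several cheap substitutes have been proposed. Glasmachers & Dogan (2014) adapt the sampling frequencies to the observed progress. Namkoong et al. (2017) use a bandit method to compete with the best fixed distribution, and Salehi et al. (2018) use one to track the coordinate of largest decrease.

ASCD (Stich et al., 2017a) instead maintains safe bounds on all gradient entries through a *$\delta$-gradient oracle*, such as an approximate Gram matrix. The same bounds drive safe importance sampling (Stich et al., 2017b). The one-step progress of ASCD lies between those of uniform and steepest selection, and an estimate on a special class of functions suggests that $\delta$ of order $1/n$ brings it close to SCD. To our knowledge, no lower bound in terms of $\delta$ was known. Nor was any rule that only sees one partial derivative per step known to attain the rate $LR^2/T$ on all smooth convex functions.

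In this paper we find the best possible rate for every accuracy $\delta$ and every budget $T\ge n$.

**Structure of the Paper and Contributions.** In Sec. 2 we (i) prove a lower bound for all selection rules. In Sec. 3 we (ii) give a rule that matches it up to an absolute constant. In Sec. 4 we (iii) extend this rule to composite problems and treat strongly convex ones. In Sec. 5 we (iv) derive the optimal competitive ratio against SCD and (v) show that ASCD does not achieve it. Complete proofs are in the appendix.

**Notation.** We write $[x]_i$ for the $i$-th entry of $x$, $e_i$ for the unit vectors, and $s_+:=\max\{s,0\}$. For a sequence of vectors, $u_{t,i}:=[u_t]_i$. Throughout, $n\ge2$ and $f\colon\mathbb R^n\to\mathbb R$ is convex, differentiable and coordinate-wise $L$-smooth, that is, $|\nabla_if(x+\gamma e_i)-\nabla_if(x)|\le L|\gamma|$. Hence

$$f(x+\gamma e_i)\le f(x)+\gamma\nabla_if(x)+\tfrac L2\gamma^2.\tag{1}$$

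The set of minimizers $X^\star$ is nonempty, the optimal value is $f^\star$, and

$$R_1:=\sup\{\|x-x^\star\|_1 : x^\star\in X^\star,\ f(x)\le f(x_0)\}.$$

The optimal rate will be expressed through

$$\mathcal E(T):=\frac LT+\min\left\{\frac Ln,\ \frac{\delta n^2}{T^2},\ \frac{Ln^3}{T^3}\right\}.$$

## 2. Coordinate Selection with a Gradient Oracle

### 2.1 The model

A *$\delta$-gradient oracle* is a family of functions $g_{ij}\colon\mathbb R^n\to\mathbb R$, $i\ne j$, with

$$|\nabla_jf(x+\gamma e_i)-\nabla_jf(x)-\gamma g_{ij}(x)|\le\delta|\gamma|\qquad\forall x\in\mathbb R^n,\ \gamma\in\mathbb R.\tag{2}$$

This is the oracle as used in Algorithm 1 of Stich et al. (2017a); their printed Definition 3.1 omits the term $\nabla_jf(x)$. The zero oracle is always valid with $\delta=L$ (Lemma B.1), so $\delta=L$ corresponds to having no oracle. An *instance* consists of $f$, a $\delta$-gradient oracle and a point $x_0$ with $R_1\le R$.

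**Definition 2.1 ($\sigma$-descent method).** Let $\sigma\in(0,1]$. The method knows $n,L,\delta,R,x_0$ and the entire oracle. It may use randomness and unlimited computation. In iteration $t$ it selects $i_t$ and observes $\nabla_{i_t}f(x_t)$. If this value is nonzero, it also observes the whole function $\gamma\mapsto f(x_t+\gamma e_{i_t})$. It then moves to a point $x_{t+1}=x_t+\gamma_te_{i_t}$ with

$$f(x_t)-f(x_{t+1})\ \ge\ \sigma\Big(f(x_t)-\min_{x\in[x_t,x_{t+1}]}f(x)\Big).\tag{3}$$

So a step must keep a fraction of the best decrease along its way. Step size $1/L$, any shorter step and exact line search satisfy (3) with $\sigma=1$. By convexity, Armijo steps with parameter $\sigma$ satisfy it too. Since $\gamma_t=0$ is allowed, an iteration can be spent just on reading a partial derivative. Momentum is excluded, as it is for SCD and ASCD.

### 2.2 Lower bounds

**Theorem 2.2.** *There is an absolute constant $c_1>0$ with the following property. For all $T\ge n$, $L,R>0$, $\delta\ge0$ and every $\sigma$-descent method, there is an instance on which*

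$$\mathbb E[f(x_T)]-f^\star\ \ge\ c_1\,\sigma R^2\,\mathcal E(T).$$

*Proof outline.* The term $L/T$ comes from a narrow two-dimensional valley. For the other terms, let $y:=[x]_1$ and hide $k=\Theta(T/n)$ coordinates $z_j:=[x]_{\pi(j)}$ by a random injection $\pi\colon[k]\to\{2,\dots,n\}$. Consider

$$f_\pi(x):=\frac\alpha2(y-4)^2+\sum_{j=1}^k\left[\frac\lambda2\Big(y-\frac{j-1}k-kz_j\Big)_+^2+\frac{\alpha k}2z_j^2\right]+\frac L2\sum_{i\notin\{1\}\cup\pi([k])}[x]_i^2.\tag{4}$$

Each hinge acts as a lock. It stops $y$ until $z_j$ is moved, and $z_j$ has zero derivative until $y$ reaches the lock. Finding one lock therefore takes $\Omega(n)$ iterations. Stopping $y$ requires stiffness $\lambda=\Theta(\alpha k/\sigma)$. The cross derivatives are then of order $\alpha k^2/\sigma$ and the coordinate curvatures are of order $\alpha k^3/\sigma$, which explains the two exponents in $\mathcal E$. The proof is in Appendix A. ∎

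Revealing coordinates one at a time is the classical chain technique. Lee & Sidford (2013) use it for uniformly sampled coordinates, and Dorn (2026) hides successive components of a finite sum from a method with free gradient predictions. In the usual chain the cross derivatives are as large as the curvatures. In (4) they are $k$ times smaller, and this gives the sharp dependence on $\delta$.

## 3. Algorithm

We now describe *progress-weighted ASCD* (p-ASCD). It mixes four ways to select a coordinate: uniformly, in proportion to total past progress, in proportion to recent progress, and by the best safe lower bound. The last is essentially the heuristic $\ell$-ASCD of Stich et al. (2017a). Rewarding observed progress follows Glasmachers & Dogan (2014).

For smooth problems put $h_i(x,s):=s$. Sec. 4 changes only this definition.

**Algorithm 1 (one phase of p-ASCD).** *Input:* $x_0$ and an integer $k\ge1$.

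Set $M:=kn$, $K:=1+2\ln k$, $\beta:=e^{-K/M}$ and

$$\Lambda:=\begin{cases}\max\{L,\delta n/k\}&\text{if }\delta k\le L,\\ L&\text{otherwise.}\end{cases}$$

Initialize $\tilde g_0:=\nabla f(x_0)$ and $r_0=a_0=b_0:=0\in\mathbb R^n$. For rounds $t=0,\dots,M-1$:

1. Choose $j_t\in\arg\max_i\big(|h_i(x_t,\tilde g_{t,i})|-r_{t,i}\big)$.
2. Draw $i_t$ from the distribution below, where $0/\|0\|_1$ means $\mathbf 1/n$:
$$p_t:=\frac14\left(\frac{\mathbf 1}n+\frac{a_t}{\|a_t\|_1}+\frac{b_t}{\|b_t\|_1}+e_{j_t}\right).$$
3. Set $\gamma_t:=-h_{i_t}(x_t,\nabla_{i_t}f(x_t))/\Lambda$ and $x_{t+1}:=x_t+\gamma_te_{i_t}$.
4. Set $a_{t+1}:=a_t+\Lambda^2\gamma_t^2e_{i_t}$ and $b_{t+1}:=\beta\,(b_t+\Lambda^2\gamma_t^2e_{i_t})$.
5. For $j\in\{i_t,\ 1+(t\bmod n)\}$ set $\tilde g_{t+1,j}:=\nabla_jf(x_{t+1})$ and $r_{t+1,j}:=0$. For all other $j$ set $\tilde g_{t+1,j}:=\tilde g_{t,j}+\gamma_tg_{i_tj}(x_t)$ and $r_{t+1,j}:=r_{t,j}+\delta|\gamma_t|$.

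*Output:* $x_M$.

The full method runs in stages $j=0,1,2,\dots$. Stage $j$ consists of $630$ consecutive phases with $k=2^j$. Neither $R$ nor $T$ has to be known.

**Cost.** A round takes three partial derivatives and $O(n)$ oracle calls and arithmetic operations. We count every partial derivative as an iteration, including those of the initialization. A phase thus takes at most $4kn$ iterations. Since $\Lambda\ge L$, p-ASCD is a $1$-descent method.

**Convergence Rate Guarantee.** The method matches Theorem 2.2.

**Theorem 3.1.** *There is an absolute constant $C_1$ such that on every instance and for all $T\ge n$, the expected error of p-ASCD after $T$ iterations is at most $C_1R^2\,\mathcal E(T)$.*

*Proof outline.* Suppose a phase makes little progress. Weight coordinate $i$ by its initial distance from the optimum. In a typical round, the weighted sum of the gradient magnitudes is then at least half the initial error. We bound this sum by splitting the coordinates into groups.

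Frequently sampled coordinates have small gradients or accurate estimates. For the others, a moderate gradient raises the sampling probability geometrically, which a logarithmic potential limits. A large gradient doubles the coordinate's score in one visit, and a bounded potential shows that such coordinates carry weight only $O(R/k)$. Their gradients are bounded using either uniform sampling or the oracle. The proof is in Appendix B. ∎

The logarithmic potential is familiar from multiplicative weights (Auer et al., 2002). The separate treatment of large entries resembles width reduction (Christiano et al., 2011). Cubic rates over the $1$-norm ball were recently obtained in a different model, with full gradients and Euclidean smoothness (Ouyang, 2026; Martínez-Rubio et al., 2026; Loginov et al., 2026). The smoothness constant there can be as large as $nL$.

## 4. Composite and Strongly Convex Objectives

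**Composite Objectives.** Let $F:=f+\Psi$, where $\Psi(x)=\sum_i\Psi_i([x]_i)$, each $\Psi_i$ is closed, proper and convex, and $F(x_0)<\infty$. This covers the Lasso and box constraints. Define $X^\star$, $F^\star$ and $R_1$ with $F$ in place of $f$. In Algorithm 1 use

$$V_i(x,y,s):=sy+\tfrac\Lambda2y^2+\Psi_i([x]_i+y),\qquad h_i(x,s):=-\Lambda\arg\min_yV_i(x,y,s).\tag{5}$$

For $\Psi\equiv0$ this is again $h_i(x,s)=s$.

**Theorem 4.1.** *Let $R_1\le R$ and $T\ge n$. For an absolute constant $C_2$, the expected error of p-ASCD on $F$ after $T$ iterations is at most*

$$C_2R^2\left[\frac LT+\min\left\{\frac{\delta n^2}{T^2},\frac{Ln^3}{T^3}\right\}\right]+C_2\Big(\frac nT\Big)^5\big(F(x_0)-F^\star\big).$$

**Strongly Convex Objectives.** Let $\Psi\equiv0$, let $f$ be $\mu_1$-strongly convex in the $1$-norm, and put $\kappa:=L/\mu_1$. SCD reduces the error by a constant factor in $O(\kappa)$ steps (Nutini et al., 2015). The next result gives the price of finding those steps.

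**Corollary 4.2.** *Fix $\sigma$ and let $\kappa\ge3\cdot10^8\,n/\sigma$. The optimal worst-case number of iterations in which a $\sigma$-descent method reduces the expected error by a factor of $64$ is*

$$\Theta\Big(\kappa+n\min\big\{\sqrt{\delta/\mu_1},\ \kappa^{1/3}\big\}\Big).$$

Both statements are proved in Appendix B.3.

## 5. Competitive Ratio against SCD

We compare the optimal rate with the guarantee of SCD, whose selection is treated as free. The ratio is of order

$$\frac{\mathcal E(T)}{L/T}=1+\min\left\{\frac Tn,\ \frac{\delta n^2}{LT},\ \frac{n^3}{T^2}\right\}.\tag{6}$$

For $n\ll T\ll n^{3/2}$, the guarantee of SCD is attainable exactly when $\delta=O(LT/n^2)$. For $T\ge n^{3/2}$ it is attainable without an oracle. An oracle with $\delta\ge Ln/T$ does not improve the order of the worst-case error.

**Corollary 5.1.** *The supremum of (6) over $T\ge n$ is $\Theta\big(1+\min\{\sqrt{n\delta/L},\ n^{1/3}\}\big)$.*

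*Proof.* Let $m:=\min\{\sqrt{n\delta/L},n^{1/3}\}$. With $k=T/n$, the minimum in (6) is $\min\{k,\ n\delta/(Lk),\ n/k^2\}\le m$. If $m\ge1$, then $k=\lceil m\rceil$ makes all three terms at least $m/4$. ∎

So the accuracy of order $1/n$ suggested by Stich et al. (2017a, Sec. 6.1) is necessary for every $\sigma$-descent method that matches SCD at all times. For coarser oracles the optimal loss grows like a square root and never exceeds $O(n^{1/3})$. The loss of ASCD grows at least linearly.

**Theorem 5.2.** *Let $0<\delta\le L$ and $T\ge n$. Consider ASCD with uniform sampling from its active set and step size $1/L$. Give it the exact initial gradient and the exact new derivative of each active coordinate for free. There is a quadratic instance on which*

$$\mathbb E[f(x_T)]-f^\star\ \ge\ \frac{R^2}8\min\left\{\frac Ln,\ \frac{n\delta}{56\,T}\right\}.$$

The proof is in Appendix C. For $T\ge n^2$, the worst-case error of ASCD thus exceeds that of p-ASCD by a factor $\Omega(n\delta/L)$. For the trivial oracle this factor is $\Omega(n)$.

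## 6. Concluding Remarks

We determined the worst-case value of a $\delta$-gradient oracle for coordinate selection. (i) No $\sigma$-descent method beats $R^2\mathcal E(T)$ by more than a factor $O(1/\sigma)$. (ii) One rule attains this rate for all $T\ge n$ at once. (iii) The safe active set of ASCD can be a factor of order $n$ worse.

Our constants are large and not optimized, and we make no claim about practical performance. The lower bound concerns the iterates of methods satisfying (3), so it does not apply to accelerated schemes. Finally, (4) is a regularized squared hinge loss. Whether least squares problems allow a better dependence on $\delta$ remains open.

# Appendix

## A. On the Lower Bound

We prove a slightly more general statement.

**Theorem A.1.** *Let $c:=10^{-8}$, $T\ge n$ and $0<\alpha\le c\sigma\mathcal E(T)$. For every $\sigma$-descent method started at $x_0=0$, there are a coordinate-wise $L$-smooth $f$ and a $\delta$-gradient oracle such that $f$ is $\frac\alpha3$-strongly convex in the $1$-norm, $f(0)-f^\star\le8\alpha$, and $\mathbb E[f(x_T)]-f^\star\ge\alpha/4$.*

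Such a function has $R_1^2\le2\cdot8\alpha/(\alpha/3)=48$. Replacing $f(x)$ by $s^2f(x/s)$ and $g_{ij}(x)$ by $g_{ij}(x/s)$ preserves $L$, $\delta$ and (3). It multiplies $R_1$ by $s$ and errors by $s^2$. Taking $s^2=R^2/48$ gives Theorem 2.2 with $c_1=c/192$.

We use two facts below. First, (3) implies $f(x_{t+1})\le f(x_t)$. Second, if $f(x)-\frac12\sum_id_i[x]_i^2$ is convex with all $d_i>0$, then by Cauchy–Schwarz $f$ is $(\sum_i1/d_i)^{-1}$-strongly convex in the $1$-norm.

### A.1 The valley

**Lemma A.2.** *The conclusion of Theorem A.1 holds if $\alpha\le\sigma L/(64T)$.*

*Proof.* Take the quadratic

$$f(x):=\tfrac\alpha2([x]_1-4)^2+\tfrac{L-\alpha}2([x]_1-[x]_2)^2+\tfrac\alpha2[x]_2^2+\tfrac L2\sum_{i\ge3}[x]_i^2$$

with its exact oracle. All diagonal Hessian entries equal $L$. As $\alpha\le L/n$, we have $2/\alpha+n/L\le3/\alpha$, which gives the strong convexity. Moreover $f\ge0$, $f(0)=8\alpha$ and $f^\star\le f(2e_1+2e_2)=4\alpha$.

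Let $\gamma^\star$ be the exact line search step in iteration $t$. Since $f$ does not increase, $\gamma_t$ lies between $0$ and $2\gamma^\star$. If $|\gamma_t|\le|\gamma^\star|$, the decrease is at least $L\gamma_t^2/2$. Otherwise (3) gives a decrease of at least $\sigma L(\gamma^\star)^2/2\ge\sigma L\gamma_t^2/8$. The total decrease is at most $8\alpha$, so

$$[x_T]_1^2\le T\sum_{t<T}\gamma_t^2\le\frac{64\alpha T}{\sigma L}\le1.$$

Hence $f(x_T)\ge9\alpha/2\ge f^\star+\alpha/2$. ∎

### A.2 The locks

**Lemma A.3.** *Let $k:=\lceil64T/n\rceil$. The conclusion of Theorem A.1 holds if $k\le n/2$ and*

$$\alpha\le\min\left\{\frac Ln,\ \frac{\sigma\delta}{72k^2},\ \frac{\sigma L}{73k^3}\right\}.$$

*Proof.* Take $f=f_\pi$ from (4), with $\lambda:=72\alpha k/\sigma$ and $\pi$ uniformly random, together with the zero oracle.

*The instance is valid.* The coordinate Lipschitz constant is at most $\alpha+\lambda k$ for $y$ and at most $\lambda k^2+\alpha k$ for $z_j$. Both are at most $73\alpha k^3/\sigma\le L$. A step $\gamma$ in one coordinate changes any other partial derivative by at most $\lambda k|\gamma|\le\delta|\gamma|$, so (2) holds. Strong convexity follows from $1/\alpha+k/(\alpha k)+n/L\le3/\alpha$.

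We have $f\ge0$ and $f(0)=8\alpha$. The point with $y=2$, all $z_j=2/k$ and zeros elsewhere has value $4\alpha$. Every point with $y\le1$ therefore has error at least $\alpha/2$. It suffices to show that $y_T\le1$ with probability at least $1/2$, since then some fixed $\pi$ gives expected error at least $\alpha/4$.

*Levels.* Define $J_t\in\{0,\dots,k\}$ by $J_0:=0$ and, while $J_t<k$, by the following rules.

- If $i_t=\pi(J_t+1)$, then $J_{t+1}:=J_t+1$. We call this a *hit*.
- If $i_t=1$, then $J_{t+1}$ is the least $J\in\{J_t,\dots,k-1\}$ with $y_{t+1}\le(J+1)/k$, or $k$ if there is none. We call an increase of this kind a *jump*.
- Otherwise $J_{t+1}:=J_t$.

Once the level is $k$ it stays there. We claim that while $J_t<k$,

$$y_t\le(J_t+1)/k\quad\text{and}\quad x_t\text{ vanishes outside }\{1,\pi(1),\dots,\pi(J_t)\}.\tag{7}$$

Indeed, under (7) every coordinate outside $\{1,\pi(1),\dots,\pi(J_t+1)\}$ has zero partial derivative. By strict convexity, a nonzero step in such a coordinate would increase $f$. So (7) follows by induction from the definition of $J_{t+1}$.

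*Jumps gain at most $k/2$ levels in total.* Consider a jump from $J$ to $J+m$, so that $y_{t+1}>(J+m)/k\ge y_t$. Let $\bar y:=(J+\frac12)/k$. On the line of this step $z_{J+1}=0$, so for $y\ge\bar y$,

$$\nabla_1f\ge-4\alpha+\frac\lambda{2k}\ge\frac{32\alpha}\sigma.$$

As $f$ does not increase, $y_t<\bar y$. The segment $[x_t,x_{t+1}]$ thus contains a point $\bar x$ with first coordinate $\bar y$. By (3),

$$f(x_t)-f(x_{t+1})\ge\sigma\big(f(x_{t+1})-f(\bar x)\big)\ge32\alpha\,\frac{m-1/2}k\ge\frac{16\alpha m}k.$$

The total decrease is at most $8\alpha$, so the sizes $m$ sum to at most $k/2$.

*Hits are slow.* Fix the random bits of the method. Consider an iteration at level $j<k$ that is not a hit. By (7), either the method observes only a zero derivative, or the selected line lies in the span of $e_1,e_{\pi(1)},\dots,e_{\pi(j)}$. On that span $f_\pi$ is determined by $\pi(1),\dots,\pi(j)$. Likewise, the observation at a hit is determined by $\pi(1),\dots,\pi(j+1)$.

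By induction, $\pi(1),\dots,\pi(j)$ determine whether level $j$ is visited. They also determine the sequence of indices tried at that level, until a hit interrupts it. Given these values, $\pi(j+1)$ is uniform among $n-1-j\ge n/2$ indices.

Call a hit *quick* if it occurs within the first $\lfloor n/16\rfloor$ iterations of its level. Each level has a quick hit with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ there are fewer than $k/4$ quick hits. Every other hit takes more than $n/16$ iterations, so there are at most $16T/n\le k/4$ of those.

With probability at least $1/2$ we therefore have $J_T<k/2+k/4+k/4=k$, and (7) gives $y_T\le1$. ∎

**Proof of Theorem A.1.** Write $\mathcal E(T)=L/T+u$. If $u\le130L/T$, then $\alpha\le131c\sigma L/T$ and Lemma A.2 applies.

Otherwise $n^2/T\ge n^3/T^2>130$, so $k=\lceil64T/n\rceil\le65T/n<n/2$. Also $\alpha\le2c\sigma u\le\sigma u/(73\cdot65^3)$. Hence Lemma A.3 applies. ∎

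## B. Convergence of p-ASCD

### B.1 Preliminaries

**Lemma B.1.** *The zero oracle satisfies (2) with $\delta=L$. For $\Psi\equiv0$ we also have $f(x_0)-f^\star\le LR_1^2/(2n)$.*

*Proof.* The function $\phi:=f-\langle\nabla f(x),\cdot\rangle$ is minimized at $x$. For $x':=x+\gamma e_i$, two applications of (1) give $(\nabla_j\phi(x'))^2/(2L)\le\phi(x')-\phi(x)\le L\gamma^2/2$. This is the first claim.

For the second, let $s:=\sqrt{2(f(x_0)-f^\star)/(nL)}$. Start at a minimizer and move each coordinate in turn by $\pm s$, choosing the sign that makes the linear term in (1) nonpositive. The final point has value at most $f^\star+nLs^2/2=f(x_0)$. Hence $R_1\ge ns$. ∎

From now on we work with the composite function $F$ and with (5). Abbreviate

$$h_i(x):=h_i(x,\nabla_if(x)),\qquad P_i(x):=\Psi_i([x]_i)-\min_yV_i(x,y,\nabla_if(x)).$$

**Lemma B.2.** *For $x$ with $F(x)<\infty$ and $x^\star\in X^\star$,*

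$$F(x)-F\big(x-\tfrac1\Lambda h_i(x)e_i\big)\ \ge\ P_i(x)\ \ge\ \frac{h_i(x)^2}{2\Lambda},\tag{8}$$

$$F(x)-F^\star\ \le\ \langle h(x),x-x^\star\rangle+\sum_iP_i(x).\tag{9}$$

*Proof.* The first inequality in (8) follows from (1) and $\Lambda\ge L$. The second follows from the $\Lambda$-strong convexity of $V_i$ in $y$.

For (9), put $s:=\nabla_if(x)$ and $\gamma:=-h_i(x)/\Lambda$. Optimality gives $h_i(x)-s\in\partial\Psi_i([x]_i+\gamma)$. The subgradient inequality, evaluated at $[x^\star]_i$, rearranges to

$$s[x-x^\star]_i+\Psi_i([x]_i)-\Psi_i([x^\star]_i)\le h_i(x)[x-x^\star]_i+P_i(x)-\tfrac\Lambda2\gamma^2.$$

Sum over $i$ and use the convexity of $f$. ∎

### B.2 One phase

Here $t$ counts the rounds of Algorithm 1, and $h_{t,i}:=h_i(x_t)$. By (2) and induction, $|\tilde g_{t,i}-\nabla_if(x_t)|\le r_{t,i}$. The map $s\mapsto h_i(x,s)$ is $1$-Lipschitz, because proximal maps are nonexpansive. The choice of $j_t$ therefore gives

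$$|h_{t,i}|\le|h_{t,j_t}|+2r_{t,i}\qquad\forall i\in[n].\tag{10}$$

**Lemma B.3 (Growth of the scores).** *Let $(c_t)$ be either $(a_t)$ or $(b_t)$. Fix $B>0$ and $i\in[n]$, and put $w_t:=c_{t,i}+B/n$. Let $\chi_{t,i}$ be the indicator of the event that $\|c_t\|_1\le B$ and $p_{t,i}\le k^2/(4n)$. Then*

$$\mathbb E\sum_{t<M}\chi_{t,i}\min\{h_{t,i}^2,w_t\}\le16BK.\tag{11}$$

*For $c_t=a_t$ we also have*

$$\mathbb E\sum_{t<M}\chi_{t,i}\,\mathbb 1\{h_{t,i}^2>w_t\}\le8n.\tag{12}$$

*Proof.* If $\chi_{t,i}=1$, then $p_{t,i}\ge w_t/(4B)$, and hence $w_t\le k^2B/n$.

The potential $\phi_t:=\ln\min\{w_t,2k^2B/n\}$ ranges over an interval of length $\ln(2k^2)\le K$. Let $\xi_t:=h_{t,i}^2\mathbb 1\{i_t=i\}$. For both choices of $c_t$ we have $w_{t+1}\ge\beta(w_t+\xi_t)$. Using $\ln(1+u)\ge u/2$ on $[0,1]$, we get

$$\phi_{t+1}-\phi_t\ge-\frac KM+\chi_{t,i}\frac{\min\{\xi_t,w_t\}}{2w_t}.$$

Given the past, the last term has expectation at least $\chi_{t,i}\min\{h_{t,i}^2,w_t\}/(8B)$. Summing over $t$ proves (11).

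For $c_t=a_t$, the sequence $1/w_t$ is positive and nonincreasing, and it starts at $n/B$. Suppose $\chi_{t,i}=1$ and $h_{t,i}^2>w_t$. Then with probability at least $w_t/(4B)$ the sequence drops by at least $1/(2w_t)$. The expected drop is at least $1/(8B)$, which proves (12). ∎

**Lemma B.4 (Progress of a phase).** *Let $x^\star\in X^\star$ satisfy $\|x_0-x^\star\|_1\le R$. Put $\Delta:=F(x_0)-F^\star$, $C_0:=1.44\cdot10^6$ and*

$$\varepsilon_k:=\frac L{kn}+\min\left\{\frac\delta{k^2},\frac L{k^3}\right\}.$$

*Then $\Delta\le C_0R^2\varepsilon_k$ or $\mathbb E[F(x_M)]-F^\star\le(1-\frac1{180})\Delta$.*

*Proof.* Let $D:=F(x_0)-F(x_M)\ge0$. We assume $\Delta>0$ and $\mathbb E D\le\Delta/180$, and prove the first alternative. Put

$$A:=\Lambda\Delta/9,\qquad\rho:=\sqrt{A/M},\qquad v_i:=|[x_0-x^\star]_i|.$$

By (8), $\|a_M\|_1=\sum_th_{t,i_t}^2\le2\Lambda D$. Together with Cauchy–Schwarz this gives

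$$\mathbb E\|a_M\|_1\le\frac A{10},\qquad\mathbb E\sum_{t<M}|\gamma_t|\le\frac{\sqrt{MA/10}}\Lambda\le\frac{4M\rho}{10\Lambda}.\tag{13}$$

*Step 1: a typical round.* Draw $t$ uniformly from $\{0,\dots,M-1\}$, independently of the run. We drop the index $t$ from $a,b,p,r,h$. Let $\chi^a_i$ and $\chi^b_i$ be the indicators of Lemma B.3 for $(a_t)$ with $B=A$ and for $(b_t)$ with $B=A/K$. Consider nine inequalities:

- (a) $D\le\Delta/18$.
- (b) $\|b\|_1\le A/K$.
- (c) $\sum_ip_ih_i^2\le\rho^2$.
- (d) $\sum_iP_i(x_t)\le2\Delta/9$.
- (e) $\|r\|_\infty\le4\delta n\rho/\Lambda$.
- (f) $\sum_iv_ip_ir_i\le4R\delta\rho/\Lambda$.
- (g) $\sum_iv_i\chi_i^b\min\{h_i^2,\ A/(Kn)\}\le160R\rho^2$.
- (h) $\sum_iv_i\chi_i^a\min\{h_i^2,\ a_i+A/n\}\le160RK\rho^2$.
- (i) $\sum_iv_i\chi_i^a\,\mathbb 1\{h_i^2>a_i+A/n\}\le80R/k$.

In each of them the left side is nonnegative, and its mean is at most one tenth of the right side. We check this in turn.

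- For (a) it is our assumption.
- For (b), use (13) and $\sum_{t<M}\|b_t\|_1\le\frac\beta{1-\beta}\|a_M\|_1\le\frac MK\|a_M\|_1$.
- For (c), the mean equals $\mathbb E\|a_M\|_1/M$.
- For (d), $p_i\ge1/(4n)$ and (8) bound the mean by $4n\,\mathbb E D/M\le\Delta/45$.
- For (e), the cyclic refresh gives $\|r_t\|_\infty\le\delta\sum_{s=(t-n)_+}^{t-1}|\gamma_s|$. Now use (13).
- For (f), $r_{t,i}$ is reset whenever $i$ is active. Hence $\mathbb E\sum_tp_{t,i}r_{t,i}=\mathbb E\sum_t\mathbb 1\{i_t=i\}r_{t,i}\le\delta\,\mathbb E\sum_t|\gamma_t|$, and (13) applies.
- For (g), (h) and (i), use Lemma B.3 and $\sum_iv_i\le R$.

By Markov's inequality, all nine hold simultaneously with probability at least $1/10$. Fix such an outcome. By (a), $\|a\|_1\le A$.

*Step 2: a weighted gradient sum is large.* Let $N_i$ be the number of steps in coordinate $i$ before round $t$. Then $|[x_t-x_0]_i|\le\sqrt{N_ia_i}/\Lambda$ and $\sum_iN_i\le M$. Since $a_i\le4Ap_i$, Cauchy–Schwarz and (c) give

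$$\langle h,x_t-x_0\rangle\le\frac1\Lambda\Big(M\sum_ia_ih_i^2\Big)^{1/2}\le\frac{2A}\Lambda=\frac{2\Delta}9.$$

By (a), $F(x_t)-F^\star\ge17\Delta/18$. Inserting these two bounds and (d) into (9) yields

$$\frac\Delta2\le\sum_iv_i|h_i|.\tag{14}$$

*Step 3: an upper bound on the same sum.* By (c), (10) and $p_{j_t}\ge1/4$,

$$|h_i|\le\rho/\sqrt{p_i}\qquad\text{and}\qquad|h_i|\le2\rho+2r_i.\tag{15}$$

Let $\omega:=\min\{\sqrt n,\ \delta n/\Lambda\}/k$. We split the coordinates into four groups and bound the contribution of each to (14).

1. *Coordinates with $p_i>k^2/(4n)$.* The first bound in (15) limits their contribution to $2R\rho\sqrt n/k$. The second bound, together with (f), limits it to $2R\rho+32R\rho\,\delta n/(\Lambda k^2)$. So it is at most $R\rho(2+32\omega)$. All remaining coordinates have $\chi_i^a=\chi_i^b=1$, by (a) and (b).

2. *Remaining coordinates with $h_i^2\le A/(Kn)$.* By (g) and Cauchy–Schwarz they contribute at most $\sqrt{R\cdot160R\rho^2}\le13R\rho$.

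3. *Remaining coordinates with $A/(Kn)<h_i^2\le a_i+A/n$.* Here $|h_i|\le h_i^2\sqrt{Kn/A}$. By (h) they contribute at most $160R\rho\sqrt{K^3/k}$. This is at most $680R\rho$, because $(1+2\ln k)^3\le18k$ for all $k\ge1$.

4. *Remaining coordinates with $h_i^2>a_i+A/n$.* By (i) their weights $v_i$ sum to at most $80R/k$. By (15), (e) and $p_i\ge1/(4n)$, each satisfies $|h_i|\le\rho(2+8k\omega)$. They contribute at most $R\rho(160+640\omega)$.

Adding up, (14) gives $\Delta/2\le900R\rho(1+\omega)$. Squaring and substituting $\rho^2=\Lambda\Delta/(9M)$, we obtain

$$\Delta\le\frac{C_0}4R^2\,\frac{\Lambda(1+\omega)^2}M.$$

If $\delta k\le L$, then $\omega\le1$ and $\Lambda/M\le L/M+\delta/k^2=\varepsilon_k$. If $\delta k>L$, then $\Lambda=L$ and $(1+\omega)^2\le2+2n/k^2$, so $\Lambda(1+\omega)^2/M\le2\varepsilon_k$. In both cases $\Delta\le C_0R^2\varepsilon_k$. ∎

### B.3 Combining the phases

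**Proof of Theorem 4.1.** By (8) all iterates stay in the initial level set, so Lemma B.4 applies to every phase with the same $R$. Under either alternative, a phase that starts with error $\Delta$ ends with expected error at most

$$\big(1-\tfrac1{180}\big)\Delta+\tfrac1{180}C_0R^2\varepsilon_k.$$

Let $E_j$ be the expected error at the start of stage $j$. Since $(1-\frac1{180})^{630}\le\frac1{32}$, we have $E_{j+1}\le E_j/32+C_0R^2\varepsilon_{2^j}$. As $\varepsilon_k\le8\varepsilon_{2k}$, induction gives

$$E_j\le32^{-j}E_0+16C_0R^2\varepsilon_{2^j}.$$

Charge each phase exactly $n+3kn\le4kn$ iterations, and suppose that $j$ stages are complete after $T$ iterations. Then $T\le630\cdot4n\cdot2^{j+1}$, so $2^j\ge T/(5040n)$. By monotonicity, the expected error at that time is at most $E_j$. Finally, $32^{-j}\le(5040n/T)^5$ and $\varepsilon_{2^j}\le5040^3\,\varepsilon_{T/n}$. ∎

**Proof of Theorem 3.1.** By Lemma B.1 the initial error is at most $LR^2/(2n)$. So the last term in Theorem 4.1 is at most $C_2LR^2/T$. By monotonicity the error is also at most $LR^2/(2n)$ at all times. The smaller of the two bounds is $O(R^2\mathcal E(T))$. ∎

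**Proof of Corollary 4.2.** Apply Lemma B.4 with $R=\|x_0-x^\star\|_1$, so that $R^2\le2\Delta/\mu_1$. If $\varepsilon_k<\mu_1/(2C_0)$, the first alternative is impossible for $\Delta>0$, and every phase contracts the expected error by $1-\frac1{180}$. This condition holds for all $k$ above a threshold of order $\kappa/n+\min\{\sqrt{\delta/\mu_1},\kappa^{1/3}\}$. Two stages beyond this threshold give the upper bound.

For the lower bound put $\alpha:=3\mu_1$. The assumption on $\kappa$ says that $\alpha\le c\sigma L/n$. Hence $\alpha\le c\sigma\mathcal E(T)$ whenever

$$n\le T\le\max\left\{\frac{c\sigma\kappa}3,\ \ n\min\Big\{\Big(\frac{c\sigma\delta}{3\mu_1}\Big)^{1/2},\Big(\frac{c\sigma\kappa}3\Big)^{1/3}\Big\}\right\}.$$

For such $T$, Theorem A.1 gives a $\mu_1$-strongly convex function on which the expected error is still at least $1/32$ of the initial error. ∎

## C. A Slow Instance for ASCD

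We first recall the method. ASCD maintains $\tilde g_t$ and $r_t$ as in step 5 of Algorithm 1, but refreshes only the active coordinate. It sets $u_{t,i}:=|\tilde g_{t,i}|+r_{t,i}$ and $\ell_{t,i}:=(|\tilde g_{t,i}|-r_{t,i})_+$. Its active set $\mathcal I_t$ is a smallest nonempty set with

$$u_{t,j}^2<\frac1{|\mathcal I_t|}\sum_{i\in\mathcal I_t}\ell_{t,i}^2\qquad\forall j\notin\mathcal I_t.\tag{16}$$

The index $i_t$ is uniform on $\mathcal I_t$. This is the version analyzed in Theorem 3.2 of Stich et al. (2017a). Their pseudocode further restricts the choice to maximizers of $\ell_t$, and we do not treat that variant.

**Proof of Theorem 5.2.** Let $\alpha:=\min\{L/n,\ n\delta/(56T)\}$ and $y:=[x]_1$. Take

$$f(x):=\tfrac\alpha2(y-4)^2+\tfrac L2\sum_{i\ge2}[x]_i^2,\qquad x_0=0,$$

with the zero oracle and declared accuracy $\delta$. Then $f^\star=0$ and $R_1^2\le16\alpha(1/\alpha+n/L)\le32$.

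Call an iteration *useful* if $i_t=1$. Only useful iterations move the iterate. Such a step has length $G_t/L$, where $G_t:=\alpha(4-y_t)\in(0,4\alpha]$ is nonincreasing.

We have $\ell_{t,1}=u_{t,1}=G_t$ and $\ell_{t,j}=0$ for $j\ge2$. So (16) forces $1\in\mathcal I_t$, and $r_{t,j}<G_t$ for all $j\notin\mathcal I_t$. Let $q:=\lceil L/\delta\rceil\le2L/\delta$. Each earlier useful step added at least $\delta G_t/L$ to the radius of every $j\ge2$. Hence, for $j\notin\mathcal I_t$, fewer than $q$ useful steps have occurred since $j$ was last active, or since the start if it never was.

The expected number of useful steps with $|\mathcal I_t|>n/2$ is at most $2T/n$. To count the others, divide all useful steps into consecutive blocks of $q$. Suppose block $m\ge2$ contains a step with $|\mathcal I_t|\le n/2$. Then each of the at least $n/2$ coordinates outside $\mathcal I_t$ was active between the first step of block $m-1$ and the last step of block $m$. Every iteration lies in at most two such windows, so there are at most $4T/n$ such blocks.

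The expected number of useful steps is therefore at most

$$\frac{2T}n+q\Big(1+\frac{4T}n\Big)\le\frac{7qT}n\le\frac{14LT}{n\delta}.$$

Each has length at most $4\alpha/L$, so $\mathbb E y_T\le56\alpha T/(n\delta)\le1$. By Jensen's inequality, $\mathbb E f(x_T)\ge9\alpha/2$. Rescaling as in Appendix A with $s^2=R^2/32$ gives an expected error of at least $\alpha R^2/8$. ∎
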